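# A Short Consistency Proof for Blind Multiclass Ensemble Classification

Claude

*Autonomous unpublished manuscript*

*Abstract*—The reliability of several classifiers can be learned without ground-truth labels by matching the first three moments of their responses. Traganitis, Pagès-Zamora, and Giannakis established consistency of this estimator using uniform convergence, a theorem from stochastic optimization, and two uniqueness theorems for tensor decompositions. This note gives an elementary proof that needs none of the four. Its key step is a single matrix, linear in the moments, that vanishes term by term at the fitted model. This matrix identifies the parameters without diagonalization or rank counting, and it also yields an explicit finite-sample bound. The exponential error bound for the fused classifier is rederived as well, together with the exact condition under which it holds.

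## I. INTRODUCTION

Labels are often collected from several imperfect sources, such as trained classifiers or crowd workers. Fusing them well requires knowing how each source errs. When no ground truth is available, this has to be inferred from the way the sources agree with one another.

The scheme of [1] does so by a least-squares fit of the response moments of orders one to three. Its main guarantee is consistency, which has two parts. The minimizers of the empirical cost approach those of the limiting cost [1, Thm. 1]. If three annotators have invertible confusion matrices, the latter are the true parameters up to relabeling [1, Lemma 1]. A companion result bounds the error of the maximum a posteriori (MAP) classifier [1, Thm. 2].

The present note proves both parts from first principles, the first without any rank or positivity assumption. The new simplification concerns the second part, where the difficulty lies. It rests on the fact that $K-1$ vectors in $\mathbb{R}^K$ have a common normal. For the first part and for the MAP bound, the proofs of [1] are replaced by classical arguments of a few lines each. No novelty is claimed for those two arguments.

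Section II describes the problem and earlier proofs. Section III treats identifiability, and Section IV states the performance guarantees. Section V concludes, and all proofs are given in the Appendix.

**Notation:** Bold lowercase and uppercase letters are vectors and matrices, and underlined letters are tensors. The outer product is $\circ$, and $\|\cdot\|$ is the Euclidean norm of all entries of an array. A probability vector has norm at most one.

## II. PROBLEM STATEMENT AND PRELIMINARIES

Let $\{(x_n,y_n)\}_{n\ge1}$ be independent copies of a pair $(X,Y)$ with label $Y\in\{1,\dots,K\}$, $K\ge2$. Each of $M$ annotators reports a label $f_m(x_n)\in\{1,\dots,K\}$ for $n=1,\dots,N$, and only these reports are observed. The unknowns are the priors $\pi_k:=\Pr(Y=k)$ and the confusion matrices $\boldsymbol\Gamma_m$, with entries
$$\Gamma_m(l,k):=\Pr(f_m(X)=l\mid Y=k)$$
and columns $\boldsymbol\gamma_{m,k}$. Put $\boldsymbol\Pi:=\mathrm{diag}(\boldsymbol\pi)$.

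The true parameter $\boldsymbol\theta:=(\boldsymbol\pi,\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_M)$ lies in a compact set $\Theta$, the product of $MK+1$ probability simplices. An arbitrary point of $\Theta$ is written $\hat{\boldsymbol\theta}$, and all quantities computed from it carry hats. A *relabeling* applies one permutation to the entries of the prior and to the columns of every confusion matrix.

### A. Prior work

The model is due to Dawid and Skene [2]. In [1], convergence of the minimizers is derived by covering $\Theta$ to get uniform convergence of the cost, and then invoking a theorem from stochastic optimization. We use instead the minimum distance argument of Wolfowitz [3].

For identifiability, [1] invokes uniqueness theorems for single and for coupled PARAFAC decompositions. The short uniqueness proofs known to us are of two kinds, both presented in the tutorial [4]. The first, which goes back to Jennrich [5], diagonalizes quotients of tensor slices and matches the eigenspaces; see [6] and [7, Lemma 1]. The second follows Kruskal [8] and compares ranks of slice combinations. Both first have to establish that the competing factors are nondegenerate. Finite-sample guarantees have been obtained from a robust version of Kruskal's theorem [9], and from perturbation analysis of spectral algorithms [10].

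Two ideas used here have earlier sources. Testing against a vector orthogonal to competing columns is Kruskal's device [8]. The closest work is that of Evert and De Lathauwer [11]. In their terminology, the pair $(\boldsymbol c,\boldsymbol v)$ of Section III-B is a joint generalized eigenpair of the fitted tensor, and (8) below is an analogue of their Bauer–Fike bound [11, Thm. 4.3]. What we add is a way to finish from this one-sided matching of columns. The first moments turn it into a permutation, and the second moments then give all other parameters. Nothing has to be shown about the rank of the fitted factors.

The bounds behind Theorem 2 are the Bhattacharyya bounds [12]. The exact error exponent for this model was found, under regularity conditions, by Gao, Lu, and Zhou [13].

## III. MOMENT MATCHING AND IDENTIFIABILITY

Only the first of the following assumptions is in force throughout.

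**As1.** Given $Y$, the responses $f_1(X),\dots,f_M(X)$ are independent.

**As2.** For some $g>0$, more than half of the annotators satisfy $\Gamma_m(k,k)\ge\Gamma_m(l,k)+g$ for all $l\ne k$.

**As3.** All $\pi_k$ are positive, and three confusion matrices, say $\boldsymbol\Gamma_1,\boldsymbol\Gamma_2,\boldsymbol\Gamma_3$, are invertible.

As2 is the better-than-random assumption of [1] with an explicit margin. As3 is the hypothesis of [1, Lemma 1]. Positivity of the priors is implicit there, and it is necessary, since a class that never occurs leaves no trace in the responses.

### A. The moment matching estimator

Under As1, the response of annotator $m$ has distribution $\boldsymbol\Gamma_m\boldsymbol\pi$. The joint distributions for two and three distinct annotators are
$$\mathbf R_{mm'}=\boldsymbol\Gamma_m\boldsymbol\Pi\boldsymbol\Gamma_{m'}^\top,\qquad \underline\Psi_{mm'm''}=\sum_{k=1}^K\pi_k\,\boldsymbol\gamma_{m,k}\circ\boldsymbol\gamma_{m',k}\circ\boldsymbol\gamma_{m'',k}. \tag{1}$$
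These are the moments of the one-hot encoded responses. Stack them, over all $m$, all $m<m'$, and all $m<m'<m''$, in a vector $\boldsymbol\phi(\boldsymbol\theta)$. The map $\boldsymbol\phi$ is polynomial and invariant under relabeling.

Let $\boldsymbol s_N$ stack the corresponding empirical frequencies. The costs in [1, (21) and (27)] are
$$h_N(\hat{\boldsymbol\theta})=\tfrac12\|\boldsymbol\phi(\hat{\boldsymbol\theta})-\boldsymbol s_N\|^2,\qquad h_\infty(\hat{\boldsymbol\theta})=\tfrac12\|\boldsymbol\phi(\hat{\boldsymbol\theta})-\boldsymbol\phi(\boldsymbol\theta)\|^2. \tag{2}$$
Denote their sets of minimizers over $\Theta$ by $\mathcal S_N$ and $\mathcal S_*$. Since $h_\infty(\boldsymbol\theta)=0$, the set $\mathcal S_*$ consists of the points with the same moments as $\boldsymbol\theta$.

### B. Identifiability

For $\boldsymbol v,\boldsymbol c\in\mathbb R^K$, consider the $K\times K$ matrix
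$$\mathbf G:=\sum_{k=1}^K\pi_k\,(\boldsymbol v^\top\boldsymbol\gamma_{2,k})\,\boldsymbol\gamma_{1,k}\,(\boldsymbol\gamma_{3,k}-\boldsymbol c)^\top=\sum_{l=1}^K v_l\,\underline\Psi_{123}(:,l,:)-\mathbf R_{12}\boldsymbol v\boldsymbol c^\top. \tag{3}$$
The second expression follows from (1), and shows that $\mathbf G$ depends on the parameters only through their moments. In the first expression, $\boldsymbol v$ can be chosen to cancel any $K-1$ terms, and $\boldsymbol c$ to cancel the remaining one. Making this choice for a competing model leads to the next result.

**Lemma 1.** *Under As1 and As3, $\mathcal S_*$ is the set of relabelings of $\boldsymbol\theta$.*

## IV. PERFORMANCE ANALYSIS

We first let the number of data $N$ grow, and then the number of annotators $M$.

### A. Consistency of the estimates

As in [1], let $D(\mathcal A,\mathcal B):=\sup_{\boldsymbol a\in\mathcal A}\inf_{\boldsymbol b\in\mathcal B}\|\boldsymbol a-\boldsymbol b\|$. The first assertion below is [1, Thm. 1] in full generality.

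**Theorem 1.** *Under As1, $D(\mathcal S_N,\mathcal S_*)\to0$ almost surely as $N\to\infty$. If As3 also holds, then almost surely every sequence $\hat{\boldsymbol\theta}_N\in\mathcal S_N$ converges to $\boldsymbol\theta$ after suitable relabelings.*

Tracking the errors in the proof of Lemma 1 gives a finite-sample statement, which is not needed for Theorem 1. Let $\mathrm{err}(\hat{\boldsymbol\theta})$ be the minimum, over relabelings of $\hat{\boldsymbol\theta}$, of
$$\max\Big\{\|\hat{\boldsymbol\pi}-\boldsymbol\pi\|,\ \max_{m,k}\|\hat{\boldsymbol\gamma}_{m,k}-\boldsymbol\gamma_{m,k}\|\Big\}.$$
Let $\varepsilon_N:=\|\boldsymbol s_N-\boldsymbol\phi(\boldsymbol\theta)\|$ and $p:=\min_k\pi_k$, and let $\sigma$ be the least singular value among $\boldsymbol\Gamma_1,\boldsymbol\Gamma_2,\boldsymbol\Gamma_3$.

**Proposition 1.** *Under As1 and As3, every $\hat{\boldsymbol\theta}\in\Theta$ satisfies*
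$$\mathrm{err}(\hat{\boldsymbol\theta})\le\frac{6}{p^2\sigma^3}\,\|\boldsymbol\phi(\hat{\boldsymbol\theta})-\boldsymbol\phi(\boldsymbol\theta)\|\le\frac{6}{p^2\sigma^3}\Big(\sqrt{2h_N(\hat{\boldsymbol\theta})}+\varepsilon_N\Big). \tag{4}$$
*On $\mathcal S_N$ the right side is at most $12\varepsilon_N/(p^2\sigma^3)$. Moreover, $\mathbb E[\varepsilon_N^2]\le\big[M+\binom M2+\binom M3\big]/N$.*

**Remark 1.** Theorem 1 concerns global minimizers, both here and in [1]. The iterative solver of [1] is only guaranteed to reach a stationary point, and we do not claim that it finds a global one. However, (4) applies to any feasible output, which is therefore consistent whenever its cost tends to zero.

**Remark 2.** As2 resolves the relabeling. If $\mathrm{err}(\hat{\boldsymbol\theta})<g/2$, the best relabeling puts the strict maximum of each column on the diagonal for every annotator of the majority in As2. Any other relabeling does so for none of them.

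### B. Error of the MAP classifier

For a response vector $\boldsymbol z\in\{1,\dots,K\}^M$, let $w_k(\boldsymbol z):=\pi_k\prod_m\Gamma_m(z_m,k)$. The MAP classifier returns a class $\hat y(\boldsymbol z)$ that maximizes $w_k(\boldsymbol z)$, with ties broken arbitrarily. Let $\mathrm P_{\mathrm e}$ be its error probability, and define
$$\rho_m(k,l):=\sum_{i=1}^K\sqrt{\Gamma_m(i,k)\Gamma_m(i,l)},\qquad B_{kl}:=\sqrt{\pi_k\pi_l}\prod_{m=1}^M\rho_m(k,l).$$

The bound $\mathrm P_{\mathrm e}\le\alpha e^{-\beta M}$ of [1, Thm. 2] has content only if $\alpha,\beta>0$ do not depend on $M$. This requires more than As1, since uniform priors and uniform confusion matrices give $\mathrm P_{\mathrm e}=1-1/K$ for all $M$. The following form covers every case in which the bound is true.

**Theorem 2.** *Under As1,*
$$\max_{k<l}B_{kl}^2\le\mathrm P_{\mathrm e}\le\sum_{k<l}B_{kl}. \tag{5}$$
*Hence, for fixed $K$, the error decays exponentially in $M$ if and only if every $B_{kl}$ with $k<l$ does. If As2 holds, then $\mathrm P_{\mathrm e}\le\frac{K-1}{2}e^{-g^2M/4}$.*

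## V. CONCLUSIONS AND FUTURE DIRECTIONS

Consistency of moment matching for blind ensemble classification follows from the law of large numbers, compactness, and the identity (3). Under As3, the same identity replaces compactness by an explicit bound of order $N^{-1/2}$. Two questions left open are: i) the best powers of $p$ and $\sigma$ in (4); and ii) conditions under which iterative solvers drive the cost to zero.

## APPENDIX
## PROOFS

**Proof of Lemma 1.** Relabelings of $\boldsymbol\theta$ belong to $\mathcal S_*$. Conversely, let $\hat{\boldsymbol\theta}\in\mathcal S_*$ and fix a class $j$. Choose
$$\boldsymbol c=\hat{\boldsymbol\gamma}_{3,j},\qquad\|\boldsymbol v\|=1,\qquad\boldsymbol v\perp\hat{\boldsymbol\gamma}_{2,k}\ \text{ for all }k\ne j. \tag{6}$$
Every term of the first sum in (3) vanishes at $\hat{\boldsymbol\theta}$, so $\hat{\mathbf G}=\mathbf 0$. The moments agree, so $\mathbf G=\mathbf 0$. Now the $k$-th row of $\boldsymbol\Gamma_1^{-1}\mathbf G$ is
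$$\pi_k\,(\boldsymbol v^\top\boldsymbol\gamma_{2,k})\,(\boldsymbol\gamma_{3,k}-\hat{\boldsymbol\gamma}_{3,j})^\top. \tag{7}$$
As $\boldsymbol\Gamma_2$ is invertible, $\boldsymbol v^\top\boldsymbol\gamma_{2,k}\ne0$ for some $k$, and for this $k$ we get $\hat{\boldsymbol\gamma}_{3,j}=\boldsymbol\gamma_{3,k}$.

Since $j$ was arbitrary, $\hat{\boldsymbol\Gamma}_3=\boldsymbol\Gamma_3\mathbf P$, where each column of $\mathbf P$ is a canonical basis vector. The equality $\boldsymbol\Gamma_3\boldsymbol\pi=\hat{\boldsymbol\Gamma}_3\hat{\boldsymbol\pi}$ gives $\boldsymbol\pi=\mathbf P\hat{\boldsymbol\pi}$. All $\pi_k$ are positive, so $\mathbf P$ has no zero row and is a permutation matrix. Relabel $\hat{\boldsymbol\theta}$ so that $\mathbf P=\mathbf I$. For $m\ne3$, the equality $\mathbf R_{3m}=\hat{\mathbf R}_{3m}$ then reads $\boldsymbol\Gamma_3\boldsymbol\Pi\boldsymbol\Gamma_m^\top=\boldsymbol\Gamma_3\boldsymbol\Pi\hat{\boldsymbol\Gamma}_m^\top$, whence $\hat{\boldsymbol\Gamma}_m=\boldsymbol\Gamma_m$. □

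**Proof of Theorem 1.** By the strong law of large numbers, $\varepsilon_N=\|\boldsymbol s_N-\boldsymbol\phi(\boldsymbol\theta)\|\to0$ almost surely. Any $\hat{\boldsymbol\theta}\in\mathcal S_N$ fits $\boldsymbol s_N$ at least as well as $\boldsymbol\theta$ does, so the triangle inequality gives
$$\|\boldsymbol\phi(\hat{\boldsymbol\theta})-\boldsymbol\phi(\boldsymbol\theta)\|\le2\varepsilon_N .$$
Fix $t>0$. On the compact set of points of $\Theta$ at distance at least $t$ from $\mathcal S_*$, the left side is continuous and positive, hence bounded away from zero. Thus $\mathcal S_N$ avoids that set for all large $N$, which is the first assertion. The second follows by Lemma 1. □

**Proof of Proposition 1.** Put $\delta:=\|\boldsymbol\phi(\hat{\boldsymbol\theta})-\boldsymbol\phi(\boldsymbol\theta)\|$, and note that $\sigma\le1$ because $\boldsymbol\Gamma_1^\top\mathbf 1=\mathbf 1$.

The choice (6) still gives $\hat{\mathbf G}=\mathbf 0$. By the second expression in (3) and the Cauchy–Schwarz inequality, $\|\mathbf G\|=\|\mathbf G-\hat{\mathbf G}\|\le2\delta$. The squared norms of the rows (7) therefore sum to at most $(2\delta/\sigma)^2$. Since $\sum_k(\boldsymbol v^\top\boldsymbol\gamma_{2,k})^2\ge\sigma^2$, it follows that
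$$\min_k\|\boldsymbol\gamma_{3,k}-\hat{\boldsymbol\gamma}_{3,j}\|\le\eta:=\frac{2\delta}{p\sigma^2}\qquad\text{for every }j. \tag{8}$$

Thus $\hat{\boldsymbol\Gamma}_3=\boldsymbol\Gamma_3\mathbf P+\mathbf E$, where the columns of $\mathbf P$ are canonical basis vectors and those of $\mathbf E$ have norm at most $\eta$. For $m\ne3$,
$$\begin{aligned}
\boldsymbol\Gamma_3(\boldsymbol\pi-\mathbf P\hat{\boldsymbol\pi})&=(\boldsymbol\Gamma_3\boldsymbol\pi-\hat{\boldsymbol\Gamma}_3\hat{\boldsymbol\pi})+\mathbf E\hat{\boldsymbol\pi},\\
\boldsymbol\Gamma_3(\boldsymbol\Pi\boldsymbol\Gamma_m^\top-\mathbf P\hat{\boldsymbol\Pi}\hat{\boldsymbol\Gamma}_m^\top)&=(\mathbf R_{3m}-\hat{\mathbf R}_{3m})+\mathbf E\hat{\boldsymbol\Pi}\hat{\boldsymbol\Gamma}_m^\top.
\end{aligned}$$
On each right side, the first term has norm at most $\delta$. The second is a convex combination, with weights $\hat\pi_j$, of arrays of norm at most $\eta$. With $\tau:=3\delta/(p\sigma^3)\ge(\delta+\eta)/\sigma$, we obtain
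$$\|\boldsymbol\pi-\mathbf P\hat{\boldsymbol\pi}\|\le\tau,\qquad\|\boldsymbol\Pi\boldsymbol\Gamma_m^\top-\mathbf P\hat{\boldsymbol\Pi}\hat{\boldsymbol\Gamma}_m^\top\|\le\tau. \tag{9}$$

The first inequality in (4) states that $\mathrm{err}(\hat{\boldsymbol\theta})\le2\tau/p$. This is immediate if $\tau\ge p$, as two probability vectors are within distance $2$. If $\tau<p$, then (9) rules out a zero row of $\mathbf P$, so we may relabel to have $\mathbf P=\mathbf I$. For $m\ne3$, (9) yields
$$\pi_k\|\boldsymbol\gamma_{m,k}-\hat{\boldsymbol\gamma}_{m,k}\|\le\|\pi_k\boldsymbol\gamma_{m,k}-\hat\pi_k\hat{\boldsymbol\gamma}_{m,k}\|+|\hat\pi_k-\pi_k|\le2\tau .$$
The errors in $\hat{\boldsymbol\pi}$ and in the columns of $\hat{\boldsymbol\Gamma}_3$ are at most $\tau$ and $\eta\le\tau$, respectively. This proves the first inequality in (4), and the second is the triangle inequality.

On $\mathcal S_N$ we have $2h_N(\hat{\boldsymbol\theta})\le2h_N(\boldsymbol\theta)=\varepsilon_N^2$. Finally, each of the $M+\binom M2+\binom M3$ blocks of $\boldsymbol s_N$ is an average of $N$ i.i.d. arrays of norm one, so it contributes at most $1/N$ to $\mathbb E[\varepsilon_N^2]$. □

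**Proof of Theorem 2.** By As1, $w_k(\boldsymbol z)$ is the joint probability of class $k$ and responses $\boldsymbol z$. Expanding the product in $B_{kl}$ gives $B_{kl}=\sum_{\boldsymbol z}\sqrt{w_kw_l}$. Since $w_k\le w_{\hat y}$,
$$\mathrm P_{\mathrm e}=\sum_{\boldsymbol z}\sum_{k\ne\hat y}w_k\le\sum_{\boldsymbol z}\sum_{k\ne\hat y}\sqrt{w_kw_{\hat y}}\le\sum_{k<l}B_{kl}.$$

For nonnegative $a_i,b_i$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_i\sqrt{a_ib_i}\Big)^2\le\sum_i\min(a_i,b_i)\,\sum_i\max(a_i,b_i). \tag{10}$$
Apply this to $w_k$ and $w_l$ with $k\ne l$. The sum of the maxima is at most $1$. The sum of the minima is at most $\mathrm P_{\mathrm e}$, because at least one of $k,l$ differs from $\hat y(\boldsymbol z)$. Hence $B_{kl}^2\le\mathrm P_{\mathrm e}$, which completes (5).

Applied to $\boldsymbol\gamma_{m,k}$ and $\boldsymbol\gamma_{m,l}$, (10) gives $\rho_m(k,l)^2\le1-d^2\le e^{-d^2}$, where $2d$ is the $\ell_1$ distance between these columns. For an annotator of the majority in As2, entries $k$ and $l$ alone show that
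$$2d\ge\Gamma_m(k,k)-\Gamma_m(k,l)+\Gamma_m(l,l)-\Gamma_m(l,k)\ge2g .$$
Therefore $B_{kl}\le\frac12(\pi_k+\pi_l)e^{-g^2M/4}$, and summing over $k<l$ proves the last claim. □

## REFERENCES

[1] P. A. Traganitis, A. Pagès-Zamora, and G. B. Giannakis, "Blind multiclass ensemble classification," *IEEE Trans. Signal Process.*, vol. 66, 2018; arXiv:1712.02903.

[2] A. P. Dawid and A. M. Skene, "Maximum likelihood estimation of observer error-rates using the EM algorithm," *Appl. Statist.*, vol. 28, pp. 20–28, 1979.

[3] J. Wolfowitz, "The minimum distance method," *Ann. Math. Statist.*, vol. 28, pp. 75–88, 1957.

[4] N. D. Sidiropoulos, L. De Lathauwer, X. Fu, K. Huang, E. E. Papalexakis, and C. Faloutsos, "Tensor decomposition for signal processing and machine learning," *IEEE Trans. Signal Process.*, vol. 65, 2017; arXiv:1607.01668.

[5] R. A. Harshman, "Foundations of the PARAFAC procedure," *UCLA Working Papers in Phonetics*, vol. 16, pp. 1–84, 1970.

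[6] J. T. Chang, "Full reconstruction of Markov models on evolutionary trees: Identifiability and consistency," *Math. Biosci.*, vol. 137, pp. 51–73, 1996.

[7] J. A. Rhodes, "A concise proof of Kruskal's theorem on tensor decomposition," *Linear Algebra Appl.*, vol. 432, 2010; arXiv:0901.1796.

[8] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, pp. 95–138, 1977.

[9] A. Bhaskara, M. Charikar, and A. Vijayaraghavan, "Uniqueness of tensor decompositions with applications to polynomial identifiability," in *Proc. COLT*, 2014; arXiv:1304.8087.

[10] Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan, "Spectral methods meet EM: A provably optimal algorithm for crowdsourcing," *J. Mach. Learn. Res.*, vol. 17, 2016.

[11] E. Evert and L. De Lathauwer, "Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor," *SIAM J. Matrix Anal. Appl.*, vol. 43, 2022; arXiv:2112.08283.

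[12] T. Kailath, "The divergence and Bhattacharyya distance measures in signal selection," *IEEE Trans. Commun. Technol.*, vol. 15, pp. 52–60, 1967.

[13] C. Gao, Y. Lu, and D. Zhou, "Exact exponent in optimal rates for crowdsourcing," in *Proc. ICML*, 2016; arXiv:1605.07696.
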